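\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hd}{\mathsf{h}}

\begin{document}

\title{On the Secrecy Capacity of the Single-Antenna MAC\\ with Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The secrecy sum capacity of the real Gaussian Multiple-Access-Channel (MAC) is found in the limit of many users $K$, at any fixed power $P$ per user. The gains to the intended receiver are bounded away from zero and infinity. The eavesdropper has $M$ antennas, with time-invariant i.i.d.\ standard Gaussian gains that the users do not know, and secrecy may fail with a fixed probability $\epsilon\in(0,1)$ over these gains. If $M=o(\ln K)$ and the receiver gains have a common magnitude $h$, the capacity is $\frac12\ln\frac{h^2KP}{2\ln K}+o(1)$ nats. If $M\le K^{1-c}$ for a fixed $c>0$, it is within a constant of $\frac12\ln(1+\frac{KP}{M+\ln K})$. If instead a single-antenna eavesdropper has known, bounded gains, and the gain ratios satisfy an explicit non-concentration condition, secrecy costs only a constant, independent of $K$. The schemes use sparse on--off jamming that is aligned at the receiver. The converse builds, from independent copies of the codewords, one low-power noise that hides almost all of the messages at once.
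\end{abstract}

\section{Introduction}
The wiretap channel of \cite{wyner,ck} was extended to the Gaussian MAC by Tekin and Yener, who also introduced cooperative jamming \cite{ty}. With single antennas, Gaussian codebooks give no Secure Degrees-of-Freedom (S-DoF), whereas structured codes do \cite{hy}. Bagherikaram, Motahari and Khandani \cite{bmk} used real alignment to achieve $\frac{K-1}{K}$ S-DoF for almost all gains. Xie and Ulukus \cite{xu} showed that the optimum for almost all gains is $\frac{K(K-1)}{K(K-1)+1}$. When the eavesdropper's gains are unknown, the optimum is $\frac{K-1}{K}$ \cite{mxu}.

All three values tend to one, which suggests that secrecy is cheap when there are many users. However, they are obtained by fixing $K$ and letting $P\to\infty$, and they hide terms that depend on $K$. For example, the constellation of \cite{bmk} has more than three points only when $P$ is exponential in $K$. Reference \cite{bsp} gives achievable rates at finite power, without a matching finite-power converse. Large networks have been studied through scaling laws \cite{kke,mp} and through the selection of jammers with weak links to the receiver \cite{vas}.

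In this work we let $K$ grow while $P$ stays fixed or varies polynomially in $K$. The receiver gains are bounded away from zero and infinity. We prove three results.
\begin{itemize}
\item For an unknown Gaussian eavesdropper channel with $M=o(\ln K)$ antennas, we find the secrecy sum capacity under an outage constraint up to a \emph{vanishing} gap, provided that a positive fraction of the users have nearly the largest receiver gain (Theorem \ref{th1}).
\item In the same model with $M\le K^{1-c}$ antennas, and without this proviso, we find the capacity up to a constant (Theorem \ref{th2}). At fixed $P$, secrecy costs $\frac12\ln(M+\ln K)+O(1)$.
\item In the model of \cite{bmk}, where $M=1$ and all gains are known, secrecy costs $O(1)$ for all bounded gains whose ratios are not too concentrated (Theorem \ref{th3}). Rational independence is not required.
\end{itemize}

Our schemes build on blind cooperative jamming \cite{blind,mxu}, in which the jamming signals align at the receiver and fill the space of the eavesdropper. The purpose is that of artificial noise \cite{gn}; jamming that only the receiver can remove also appears in \cite{fbs}. The new feature here is sparsity. Few users jam at any time, so the receiver sees only their \emph{number}, while the eavesdropper is confused by their \emph{identities}. In place of Diophantine approximation we use two-replica estimates, related to those for sparse regression \cite{rxz} and for random projections \cite{kauf}. The converse uses two standard tools, the Efron--Stein decomposition \cite{es,od} and Borell's reverse hypercontractivity \cite{borell,morss}.

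Section II defines the model and states these tools. Section III contains the theorems, and Section IV lists what remains open. Two proofs are deferred to the Appendix.

\section{Preliminaries}
The users are indexed by $\mathcal K=\{1,\dots,K\}$. In each channel use, the receiver and the eavesdropper observe
\begin{equation}
Y=\sum_{k=1}^K h_kX_k+N,\qquad Z=\sum_{k=1}^K g_kX_k+N',
\end{equation}
where $h_k\in\mathbb R$, $g_k\in\mathbb R^M$, and the noises are standard Gaussian, independent, and i.i.d.\ in time. The gains do not vary in time. The $h_k$ are known to everyone, and the eavesdropper knows $G=[g_1,\dots,g_K]$. Information is measured in nats, and $\hd(\cdot)$ denotes differential entropy.

A code of length $n$ consists of the following:

\emph{1}) Independent uniform messages $W=(W_1,\dots,W_K)$. The sum rate is $H(W)/n$.

\emph{2}) Stochastic encoders $W_k\to X_k^n$ with $\E\|X_k^n\|^2\le nP$. The encoders share no randomness, so the pairs $(W_k,X_k^n)$ are independent.

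\emph{3}) A decoder that estimates $W$ from $Y^n$, with average error probability $P_e^{(n)}$.

\noindent The leakage $\Lambda(G)$ of a code is the value of $I(W;Z^n)$ when the eavesdropper's matrix equals $G$.

\begin{defi}
Let $G$ have i.i.d.\ $\mathcal N(0,1)$ entries. The secrecy sum capacity $C_\epsilon$ with outage $\epsilon$ is the supremum of the limiting sum rates of code sequences, not depending on $G$, such that $P_e^{(n)}\to0$ and
\begin{equation}\label{outage}
\limsup_{n\to\infty}\Pr\{\Lambda(G)>n\delta\}\le\epsilon\qquad\text{for every }\delta>0 .
\end{equation}
For a fixed and known $G$, the capacity $C(G)$ is defined by letting the codes depend on $G$ and requiring $\Lambda(G)/n\to0$.
\end{defi}

The limit in $n$ is always taken before the limit in $K$. Our converses assume only these weak secrecy conditions. Our codes satisfy the strong versions, in which the leakage is not divided by $n$.

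Write $S=KP$. In the results on $C_\epsilon$ we assume, for fixed constants $a\ge2$ and $B\ge1$, that
\begin{equation}\label{ass}
B^{-1}\le|h_k|\le B,\qquad K^{1/a}\le S\le K^a,\qquad K^{-a}\le\epsilon\le1-\tfrac1a,\qquad 1\le M\le K^{1-1/a}.
\end{equation}
Any fixed $P>0$ and $\epsilon\in(0,1)$ are allowed by a suitable $a$ once $K$ is large.

We use the following two published results.

\emph{Efron--Stein decomposition} \cite{es}, \cite[Ch.~8]{od}. A square-integrable function $f$ of $K$ independent variables is an orthogonal sum $f=\sum_{D\subseteq\mathcal K}f^{D}$. Averaging $f$ over the variables in a set $F$ gives $f_F=\sum_{D\cap F=\emptyset}f^D$. Put $\mathrm{Inf}_k(f)=\sum_{D\ni k}\|f^D\|_2^2$. If the $k$th variable is resampled independently, the mean square change of $f$ is $2\,\mathrm{Inf}_k(f)$.

\emph{Reverse hypercontractivity} \cite{borell}; see \cite{morss} for the two-function form. Let $\eta,\eta'$ be independent standard Gaussian vectors of any dimension, and let $0\le\rho\le\frac12$. For Borel sets $\mathcal A$ and $\mathcal U$,
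\begin{equation}\label{rh}
\Pr\{\eta\in\mathcal A,\ \rho\eta+\sqrt{1-\rho^2}\,\eta'\in\mathcal U\}\ \ge\ \Pr\{\eta\in\mathcal A\}^2\Pr\{\eta\in\mathcal U\}^2 .
\end{equation}

\section{Secrecy Capacity of the Many-User MAC}
In our schemes the users take turns to send messages, while the jamming continues. A \emph{frame} of user $k$ is a block of $b$ channel uses in which every user sends a privately drawn vector from a finite set, and user $k$ adds $V/h_k$, with $V\sim\mathcal N(0,qI_b)$. All these vectors are independent. The following standard form of random binning turns frames into codes.

\begin{lem}\label{lem1}
Let a frame be given for each $k\in\mathcal K'\subseteq\mathcal K$. Suppose that every user has average power strictly below $P$ when these frames are used equally often. Let $G$ have any distribution, possibly a point mass, and let $\mathcal G$ be a Borel set of matrices. Suppose that each frame has $I(V;Y^b)\ge br$, and has $I(V;Z^b)\le b\ell$ for every matrix in $\mathcal G$. Then for $0<R<r-\ell$ there are codes of sum rate tending to $R$ such that $P_e^{(n)}\to0$ and $\Pr\{G\in\mathcal G,\ \Lambda(G)>\delta\}\to0$ for every $\delta>0$.
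\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Our main result is the following.

\begin{thm}\label{th1}
Let $K\to\infty$ under (\ref{ass}), with $M=o(\ln K)$. Suppose that $|h_k|\le h_*$ for a constant $h_*$ and that, for every $\theta>0$, the fraction of users with $|h_k|\ge(1-\theta)h_*$ has a positive lower limit. Then
\begin{equation}\label{main}
C_\epsilon=\frac12\ln\frac{h_*^2KP}{2\ln(K/\epsilon)}+o(1).
\end{equation}
\end{thm}

\begin{rem}
The right side is the high-power secrecy capacity of a scalar Gaussian wiretap channel. In that channel the eavesdropper suffers noise of variance $KP$, and its squared gain is $2\ln(K/\epsilon)$, which is roughly the $(1-\epsilon)$-quantile of $\max_k\|g_k\|^2$. Thus independent users can turn nearly all of their power into artificial noise that does not disturb the receiver, and no code does better. For fixed $\epsilon\in(0,1)$, the dependence on $\epsilon$ is absorbed in the $o(1)$ term.
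\end{rem}

\begin{IEEEproof}
Fix $\theta\in(0,\frac1{10}]$ and let $K$ be large. The condition $M=o(\ln K)$ and the condition on the fraction of users enter only in Step 4. In the other steps, ``large'' depends only on $\theta,a,B$.

\medskip
\emph{1) Encoding:} Put
\begin{gather}
T=\lceil\ln^4K\rceil,\qquad K'=\lfloor K/T\rfloor,\qquad L=2\max\{M,\lceil1/\theta\rceil\},\nonumber\\
\mu=6a^2B^4\theta^{-2}(L+\ln\ln K),\qquad v=(1-2\theta)S,\qquad A^2=B^2v/\mu .\label{par}
\end{gather}
Form $T$ disjoint groups of $K'$ users each. A frame has $T$ slots. In slot $t$, each user $j$ of group $t$ sends the jamming symbol
\[
x_j=\frac{AJ_j}{h_j},\qquad J_j\sim\mathrm{Bernoulli}\Big(\frac{\mu h_j^2}{B^2K'}\Big),
\]
drawn independently of everything else. In each slot of its own frame, user $k\in\mathcal K'$ also sends $V/h_k$ with $V\sim\mathcal N(0,q)$. The set $\mathcal K'$ and the power $q$ are chosen later.

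Since $\E x_j^2=v/K'$, a user spends average power at most $v/(K'T)\le(1-\theta)P$ on jamming. The power condition of Lemma \ref{lem1} therefore holds if
\begin{equation}\label{pow}
q<\theta P|\mathcal K'|/B^2 .
\end{equation}

\medskip
\emph{2) Decoding:} In each slot the receiver observes $Y=V+A\sum_jJ_j+N$. Reducing $Y$ modulo $A$ removes the jamming. Hence $V+N$ is a function of $Y$ and of the integer nearest to $(V+N)/A$. Let $\omega(u)$ be the entropy of an $\mathcal N(0,u)$ variable rounded to the nearest integer. Then
\begin{equation}\label{bob}
I(V;Y)\ge\frac12\ln(1+q)-\omega\Big(\frac{1+q}{A^2}\Big).
\end{equation}
The function $\omega$ is bounded on $(0,2]$ and tends to zero as $u\to0$.

\medskip
\emph{3) Equivocation Calculation:} We first show that the jamming has nearly Gaussian entropy at one antenna, even when the other antennas are given.

\begin{lem}\label{lem2}
Let $x\in\mathbb R^{K'}$ be the jamming vector of one group. Let $\Gamma$ be an independent $L\times K'$ standard Gaussian matrix, and let $U=\Gamma x+N'$, with $N'\sim\mathcal N(0,I_L)$ independent of both. Then
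\[
\hd(U_M\mid U_1,\dots,U_{M-1},\Gamma)\ge\tfrac12\ln(2\pi ev)-9\theta .
\]
\end{lem}
\begin{IEEEproof}
Call $x$ typical if $|\|x\|^2-v|\le\theta v$. The terms $x_j^2$ are independent, their sum has mean $v$, and each nonzero term lies in $[v/\mu,B^4v/\mu]$. By the Chernoff bound,
\begin{equation}\label{atyp}
\Pr\{x\text{ is atypical}\}\le2e^{-\theta^2\mu/(3B^4)}\le2/\ln^2K .
\end{equation}
Let $x'$ be an independent copy of $x$. Put $s=1+\|x\|^2$, $s'=1+\|x'\|^2$ and $c=\langle x,x'\rangle\ge0$.

Fix a typical $x$. It has at most $2\mu$ nonzero entries. The number of positions in which both vectors are nonzero is thus a sum of independent Bernoulli variables, with mean at most $2\mu^2/K'$. If $c>\theta s$, this number exceeds $m_0=\theta\mu/(2B^4)$, and $m_0\ge2a^2L$. By (\ref{ass}), $4eB^4\mu/(\theta K')\le K^{-1/(2a)}$ for large $K$. The Chernoff bound now gives
\begin{equation}\label{overlap}
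\Pr\{c>\theta s\mid x\}\le\Big(\frac{4eB^4\mu}{\theta K'}\Big)^{m_0}\le K^{-aL}\le(2es)^{-L/2}.
\end{equation}

The density of $U$ given $\Gamma$ is $p(u|\Gamma)=\E_{x'}\phi(u-\Gamma x')$, where $\phi$ is the standard Gaussian density. By Jensen's inequality,
\begin{equation}\label{jensen}
\hd(U|\Gamma)\ge-\E\ln\Psi,\qquad \Psi=\E[\,p(U|\Gamma)\mid x,U\,].
\end{equation}
Given $(x,x',U)$, the vector $\Gamma x'$ plus fresh standard noise is Gaussian with mean $(c/s)U$ and covariance $wI_L$, where $w=s'-c^2/s\ge1$. Evaluating its density at $U$ shows that
\[
\Psi=\E_{x'}\Big[(2\pi w)^{-L/2}\exp\Big(-\frac{(1-c/s)^2\|U\|^2}{2w}\Big)\Big].
\]
The quantity in brackets never exceeds $(2\pi)^{-L/2}$, so $-\ln\Psi\ge0$ always. When $c\le\theta s$, maximizing over $w$ bounds that quantity by
\[
\Psi_0=\big(2\pi e(1-\theta)^2\|U\|^2/L\big)^{-L/2}.
\]
For typical $x$, (\ref{overlap}) therefore gives
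\[
\Psi\le\Psi_0+(4\pi es)^{-L/2}\le\Psi_0\Big[1+\Big(\frac{\|U\|^2}{2sL}\Big)^{L/2}\Big].
\]
Given $x$, the variable $\|U\|^2/s$ is $\chi^2_L$. As $L$ is even, $\E(\chi_L^2)^{L/2}=L(L+2)\cdots(2L-2)\le(2L)^{L/2}$. Also $\E\ln(\chi^2_L/L)\ge-2/L$. Hence, for typical $x$,
\[
-\E[\ln\Psi\mid x]\ge\frac L2\ln\big(2\pi e(1-\theta)^3v\big)-1-\ln2 .
\]
Write $\bar e=\frac12\ln(2\pi ev)$. Combining the last bound with (\ref{atyp}), (\ref{jensen}) and $\theta L\ge2$, we obtain $\hd(U|\Gamma)\ge L(\bar e-4\theta)$.

Finally, let $e_i=\hd(U_i|U_1,\dots,U_{i-1},\Gamma)$. The rows are exchangeable, so $e_i$ is nonincreasing in $i$. Moreover $e_1\le\frac12\ln(2\pi e(1+v))\le\bar e+\theta$. Since $M\le L/2$,
\[
L(\bar e-4\theta)\le\sum_{i=1}^Le_i\le\frac L2(\bar e+\theta)+\frac L2e_M ,
\]
which proves the lemma.
\end{IEEEproof}

Let $\ell_{k,t}(G)$ be the value of $I(V;Z)$ in slot $t$ of the frame of user $k$. Suppose that $k$ is not in group $t$, and condition on $g_k$. Rotate the antennas so that $g_k$ points along the last one. The columns of group $t$ remain standard Gaussian, and $V$ now enters only the last antenna. That antenna has mean square output $1+v+\|g_k\|^2q/h_k^2$. The Gaussian bound on entropy and Lemma \ref{lem2} give
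\begin{equation}\label{meanleak}
\E[\ell_{k,t}\mid g_k]\le\frac12\ln\Big(1+\frac{\|g_k\|^2q}{h_k^2v}\Big)+10\theta .
\end{equation}

Choose $\lambda\le K$ such that
\begin{equation}\label{lam}
K\Pr\{\chi^2_M>\lambda^2\}\le\epsilon/2 .
\end{equation}
If $\|g_k\|\le\lambda$, then $0\le\ell_{k,t}\le\frac12\ln(1+B^2\lambda^2q)=O(\ln K)$ for all $t$. The slot of the group containing $k$ therefore adds at most $\theta$ to $\frac1T\sum_t\ell_{k,t}$. The other terms are independent given $g_k$, because the groups are disjoint. By Hoeffding's inequality, their sum exceeds its mean by more than $\theta T$ with probability $e^{-\Omega(\ln^2K)}\le\epsilon/(2K)$.

Put $h_0=\min_{k\in\mathcal K'}|h_k|$. By a union bound, with probability at least $1-\epsilon$ every frame satisfies
\[
\frac1T\sum_{t=1}^T\ell_{k,t}\le\frac12\ln\Big(1+\frac{\lambda^2q}{h_0^2v}\Big)+12\theta .
\]
The slots are independent for fixed $G$, so mutual information adds over a frame. Lemma \ref{lem1} and (\ref{bob}) show that, under (\ref{pow}) and (\ref{lam}),
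\begin{equation}\label{ach}
C_\epsilon\ge\frac12\ln(1+q)-\omega\Big(\frac{1+q}{A^2}\Big)-\frac12\ln\Big(1+\frac{\lambda^2q}{h_0^2v}\Big)-12\theta .
\end{equation}

\medskip
\emph{4) Rate Calculation:} Take
\[
\mathcal K'=\{k:|h_k|\ge(1-\theta)h_*\},\qquad\lambda^2=2(1+\theta)\ln(K/\epsilon),\qquad q=\frac{v}{\lambda\sqrt\mu}.
\]
The Chernoff bound gives $\Pr\{\chi_M^2>\lambda^2\}\le e^{O(M)}(\epsilon/K)^{1+\theta/2}$, so (\ref{lam}) follows from $M=o(\ln K)$. Since $q=o(S)$ and $|\mathcal K'|=\Omega(K)$, (\ref{pow}) holds as well.

We have $\mu=o(\lambda^2)$. This implies both $(1+q)/A^2\to0$ and $\lambda^2q/v\to\infty$. Hence (\ref{ach}) yields
\[
C_\epsilon\ge\frac12\ln\frac{(1-\theta)^2(1-2\theta)h_*^2S}{2(1+\theta)\ln(K/\epsilon)}-12\theta-o(1).
\]
Letting $\theta\to0$ proves the lower bound in (\ref{main}).

\medskip
\emph{5) Converse:} Consider a reliable code sequence that satisfies (\ref{outage}). Fix $\delta>0$ and put $\kappa=1/(8a)$. For all large $n$,
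\begin{equation}\label{secure}
\Pr\{\Lambda(G)\le n\delta\}\ge\max\{1-2\epsilon,\,4\kappa\}.
\end{equation}
We drop the superscript $n$ from the signals. We may assume $\E X_k=0$, since centering changes no mutual information and does not increase power.

\begin{defi}
Let $\Xi\in\mathbb R^n$ be independent of the messages, the inputs and the channel noises. It \emph{masks} user $k$ if $I(W_k;h_kX_k+\Xi)\le n\delta$.
\end{defi}

A mask remains a mask when an independent vector is added to it. The next lemma shows that a common mask of low power limits the sum rate.

\begin{lem}\label{lem3}
Suppose that $\E\|\Xi\|^2\le nQ$ and that $\Xi$ masks every user outside a set $\mathcal B$. Then, for every $\tau>0$,
\[
\frac1nI(W;Y)\le\frac12\ln(1+Q+\tau)+\frac{B^2P|\mathcal B|}{2\tau}+K\delta .
\]
\end{lem}
\begin{IEEEproof}
Let $\Xi'$ be $\Xi$ plus independent white Gaussian noise of variance $\tau$, and let $\widetilde Y=Y+\Xi'$. Then
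\[
I(W;Y)\le I(W;\widetilde Y,\Xi')=I(W;\widetilde Y)+I(W;\Xi'|\widetilde Y).
\]
The last term is at most
\[
I(\Xi';\widetilde Y,W,X_1,\dots,X_K)=I(\Xi';\Xi'+N)\le\tfrac n2\ln(1+Q+\tau).
\]
For the first term, use the chain rule, and in the $k$th summand reveal the messages and inputs of all other users. By independence,
\[
I(W;\widetilde Y)\le\sum_kI(W_k;h_kX_k+\Xi'+N).
\]
A summand with $k\notin\mathcal B$ is at most $n\delta$. Every summand is at most $\frac n2\ln(1+B^2P/\tau)\le nB^2P/(2\tau)$.
\end{IEEEproof}

We build a mask using only the first antenna. Let $f$ be the indicator of
\[
\mathcal S=\Big\{y\in\mathbb R^K:\ I\Big(W;\sum_jy_jX_j+N\Big)\le n\delta\Big\}.
\]
Under the standard Gaussian measure, (\ref{secure}) gives $\E f\ge4\kappa$ and $\mathrm{Var}f\le2\epsilon$. Let $X_j^{(i)}$ be copies of $X_j$, and let $N^{(0)}$ be a copy of $N$, all mutually independent. Scaling the observation by $\sigma>0$ shows that
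\begin{equation}\label{mask}
y\in\mathcal S,\ \ y_k=h_k/\sigma\quad\Longrightarrow\quad\sigma\Big(\sum_{j\ne k}y_jX_j^{(0)}+N^{(0)}\Big)\ \text{masks user }k.
\end{equation}
We need a small $\sigma$, and nearly the same $y$ for almost all $k$. The set $\mathcal S$ may be very irregular, so we first smooth $f$ by averaging over a few coordinates.

Let $\beta=\ln^{-3}K$, and let $F$ contain each user independently with probability $\beta$. By the Efron--Stein decomposition,
\[
\E_F\sum_k\mathrm{Inf}_k(f_F)=\sum_D|D|(1-\beta)^{|D|}\|f^D\|_2^2\le\frac{\mathrm{Var}f}{\beta}\le\frac{2\epsilon}\beta .
\]
By Markov's inequality we can fix $F$ with $|F|\le3\beta K$ and $\sum_k\mathrm{Inf}_k(f_F)\le6\epsilon/\beta$.

Define $\lambda_0>0$ by $(1+\theta)^2h_*^2\lambda_0^2=2(1-\theta)\ln(K/\epsilon)$, and let $1/\sigma$ be uniform on $[\lambda_0,(1+\theta)\lambda_0]$. The density of $h_k/\sigma$ relative to $\mathcal N(0,1)$ is at most
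\[
\frac{\sqrt{2\pi}B}{\theta\lambda_0}(K/\epsilon)^{1-\theta}\le(K/\epsilon)^{1-\theta}.
\]
Let $\eta\sim\mathcal N(0,I_K)$ be independent of $\sigma$, and let $\eta^{[k]}$ be $\eta$ with its $k$th entry replaced by $h_k/\sigma$. A change of measure gives
\[
\sum_k\E\big(f_F(\eta)-f_F(\eta^{[k]})\big)^2\le2(K/\epsilon)^{1-\theta}\sum_k\mathrm{Inf}_k(f_F)\le\frac{12K^{1-\theta}}\beta .
\]
Thus the set $\mathcal B_0=\{k:|f_F(\eta)-f_F(\eta^{[k]})|>\kappa\}$ has more than $\beta K$ elements with probability at most $12K^{-\theta}/(\beta\kappa)^2=o(1)$. Also $\Pr\{\|\eta\|^2>(1+\theta)K\}=o(1)$. On the other hand, $\Pr\{f_F(\eta)\ge2\kappa\}\ge2\kappa$, since $\E f_F\ge4\kappa$ and $f_F\le1$. We can therefore fix $(\sigma,\eta)$ such that
\[
f_F(\eta)\ge2\kappa,\qquad|\mathcal B_0|\le\beta K,\qquad\|\eta\|^2\le(1+\theta)K.
\]

Put $\mathcal B=\mathcal B_0\cup F$, so that $|\mathcal B|\le4\beta K$. For $k\notin\mathcal B$ we have $f_F(\eta^{[k]})\ge\kappa$. In other words, replacing the entries of $\eta^{[k]}$ in $F$ by a standard Gaussian vector $\zeta\in\mathbb R^F$ gives a point of $\mathcal S$ with probability at least $\kappa$.

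Draw $m=\lceil2\kappa^{-1}\ln K\rceil$ independent such vectors $\zeta^{(1)},\dots,\zeta^{(m)}$. With probability at least $1-K(1-\kappa)^m\ge1-1/K$, each $k\notin\mathcal B$ has a successful index $i$. With probability at least $\frac12$, $\sum_i\|\zeta^{(i)}\|^2\le2m|F|$. Fix vectors with both properties, and define
\[
\Xi=\sigma\Big(\sum_{j\notin F}\eta_jX_j^{(0)}+\sum_{i=1}^m\sum_{j\in F}\zeta_j^{(i)}X_j^{(i)}+N^{(0)}\Big).
\]
For $k\notin\mathcal B$, keep $N^{(0)}$, the terms with $j\ne k$ in the first sum, and the terms with one successful index $i$ in the second. This part of $\Xi$ masks user $k$ by (\ref{mask}), and the rest is independent of it. So $\Xi$ masks every user outside $\mathcal B$. Its power is at most
\[
\lambda_0^{-2}\big((1+\theta)S+6m\beta S+1\big)\le(1+2\theta)S/\lambda_0^2 .
\]

Apply Lemma \ref{lem3} with $\tau=S/\ln^2K$. Use Fano's inequality, and let $n\to\infty$ and then $\delta\to0$. The size of $K$ required above does not depend on $n$ or $\delta$, so
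\begin{equation}\label{conv}
C_\epsilon\le\frac12\ln\Big(1+\frac{(1+2\theta)(1+\theta)^2h_*^2S}{2(1-\theta)\ln(K/\epsilon)}+\frac S{\ln^2K}\Big)+\frac{2B^2}{\ln K}.
\end{equation}
By (\ref{ass}), the middle term inside the logarithm dominates the other two. Letting $K\to\infty$ and then $\theta\to0$ proves the upper bound in (\ref{main}).
\end{IEEEproof}

We next allow a much larger array, or equivalently many colluding eavesdroppers.

\begin{thm}\label{th2}
There is a constant $c_1=c_1(a,B)$ such that, whenever $K\ge2$ and (\ref{ass}) holds,
\[
\Big|\,C_\epsilon-\frac12\ln\Big(1+\frac{KP}{M+\ln K}\Big)\Big|\le c_1 .
\]
\end{thm}
\begin{IEEEproof}
Since $0\le C_\epsilon\le\frac12\ln(1+B^2K^a)$, we may assume that $K$ is large. Take $\theta=\frac1{10}$. All constants below depend only on $a$ and $B$.

\medskip
\emph{1) Rate Calculation:} Take $\mathcal K'=\mathcal K$ and $\lambda^2=2M+4\ln(2K/\epsilon)$. Then (\ref{lam}) holds, because $\Pr\{\chi_M^2>\lambda^2\}\le2^{M/2}e^{-\lambda^2/4}$. Both $\lambda^2$ and $\mu$ are $O(M+\ln K)$. Take $q=c_0S/(M+\ln K)$, with a constant $c_0>0$ so small that (\ref{pow}) holds and $q\le A^2$. If $q<1$, the lower bound is trivial. Otherwise, all the subtracted terms in (\ref{ach}) are bounded, and the lower bound follows.

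\medskip
\emph{2) Converse:} For $M\le\ln K$, use (\ref{conv}) with $h_*=B$. Now let $M>\ln K$. Take a code satisfying (\ref{secure}), and put $\sigma=B\sqrt{8/M}$. Let $\mathcal U_k$ be the set of vectors $(y_j)_{j\ne k}$ for which $\sigma(\sum_{j\ne k}y_jX_j^{(0)}+N^{(0)})$ does not mask user $k$. Let $p_k$ be its standard Gaussian measure. We claim that $p_k\le M^{-1/4}$.

Suppose not. Condition on $g_k$, and assume $\|g_k\|^2\ge M/2$. Extend $u_0=\mathrm{sign}(h_k)g_k/\|g_k\|$ to an orthonormal basis $u_0,\dots,u_{M-1}$. Define the unit beams
\[
b_i=\rho u_0+\sqrt{1-\rho^2}\,u_i\quad(1\le i<M),\qquad\rho=\frac{|h_k|}{\sigma\|g_k\|}\le\frac12 .
\]
Each beam has gain $\langle b_i,g_k\rangle=h_k/\sigma$ for user $k$. Let $y^{(i)}=(\langle b_i,g_j\rangle)_{j\ne k}$ and $y^{(0)}=(\langle u_0,g_j\rangle)_{j\ne k}$. If $\Lambda(G)\le n\delta$, then by (\ref{mask}) none of $y^{(1)},\dots,y^{(M-1)}$ lies in $\mathcal U_k$.

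These vectors are i.i.d.\ given $y^{(0)}$, and each is a standard Gaussian vector that is $\rho$-correlated with $y^{(0)}$. Let $\mathcal A$ be the set of values of $y^{(0)}$ for which $\Pr\{y^{(1)}\in\mathcal U_k\mid y^{(0)}\}\le M^{-3/4}$. By (\ref{rh}),
\[
M^{-3/4}\Pr\{y^{(0)}\in\mathcal A\}\ge p_k^2\Pr\{y^{(0)}\in\mathcal A\}^2,
\]
so $\Pr\{y^{(0)}\in\mathcal A\}\le M^{-1/4}$. Consequently,
\[
\Pr\{\Lambda(G)\le n\delta\}\le\Pr\{\chi_M^2<M/2\}+M^{-1/4}+(1-M^{-3/4})^{M-1}.
\]
The right side tends to zero as $M\to\infty$. Since $M>\ln K$, this contradicts (\ref{secure}) and proves the claim.

Draw four independent vectors $\eta^{(1)},\dots,\eta^{(4)}\sim\mathcal N(0,I_K)$. Let $\mathcal B$ consist of the users $k$ for which all four vectors, with the $k$th entry deleted, lie in $\mathcal U_k$. Then $\E|\mathcal B|\le K/M$. By Markov's inequality, we can fix the vectors so that $|\mathcal B|\le3K/M$ and $\sum_i\|\eta^{(i)}\|^2\le12K$. The vector
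\[
\Xi=\sigma\Big(\sum_{i=1}^4\sum_{j=1}^K\eta_j^{(i)}X_j^{(i)}+N^{(0)}\Big)
\]
masks every user outside $\mathcal B$, and its power is at most $8B^2(12S+1)/M$. Lemma \ref{lem3} with $\tau=S/M$, followed by Fano's inequality, gives $C_\epsilon\le\frac12\ln(1+S/M)+O(1)$. Since $M+\ln K<2M$, this is the required bound.
\end{IEEEproof}

We now return to the model of \cite{bmk}, in which the eavesdropper has one antenna and its gains are known. Here the gains need not be random.

\begin{thm}\label{th3}
Fix $a\ge2$, $B\ge1$ and $\alpha\in(0,1]$. Let $M=1$, $K\ge2$, $KP\le K^a$, $B^{-1}\le|h_k|\le B$ and $|g_k|\le B$. Suppose that the ratios $\rho_k=g_k/h_k$ satisfy
\begin{equation}\label{spread}
\#\{(j,k):|\rho_j-\rho_k|\le u\}\le Bu^\alpha K^2\qquad\text{for all }u\ge K^{-\alpha}.
\end{equation}
Then, for a constant $c_2=c_2(a,B,\alpha)$,
\[
0\le\frac12\ln\Big(1+P\sum_kh_k^2\Big)-C(G)\le c_2 .
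\]
\end{thm}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Condition (\ref{spread}) holds, for example, for the rational ratios $\rho_k=1+k/K$, with $\alpha=1$ and $B=3$. The theorem also measures the value of knowing the eavesdropper's channel.

\begin{cor}
Assume (\ref{ass}) with $M=1$, and let $G$ be standard Gaussian. With probability tending to one as $K\to\infty$,
\[
C(G)-C_\epsilon=\tfrac12\ln\ln K+O(1),
\]
where the implied constant depends only on $a$ and $B$.
\end{cor}
\begin{IEEEproof}
Keep the users with $|g_k|\le1$ and silence the others. Their ratios lie in $[-B,B]$, which we cover by consecutive intervals of length $K^{-1/2}$. The $K$ ratios are independent and have densities at most $B$. With probability tending to one, at least $K/2$ users are kept, and by the Chernoff bound each interval contains at most $2B\sqrt K$ ratios. For $u\ge K^{-1/2}$, each kept ratio then has at most $8BuK$ kept ratios within distance $u$. Thus Theorem \ref{th3} applies to the kept users, with parameters $(2a,16B,\frac12)$. Together with the ordinary MAC bound, it gives $C(G)=\frac12\ln S+O(1)$. Now subtract the estimate of Theorem \ref{th2}.
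\end{IEEEproof}

\section{Conclusion}
Under (\ref{ass}), hiding the messages of $K$ independent users from an unknown Gaussian eavesdropper with $M$ antennas amounts, up to a constant in rate, to dividing their total power by $M+\ln K$. For $M=o(\ln K)$, and under the gain condition of Theorem \ref{th1}, the upper and lower bounds meet as $K\to\infty$. The results assume exactly known receiver gains and an average power constraint, and we have not optimized the constants or the speed of convergence. The exact constant term remains open when $M$ is of order $\ln K$ or larger, and also when the eavesdropper's gains are known.

\appendices
\section{Proof of Lemma \ref{lem1}}
The argument is the usual wiretap construction \cite{ck}, with the resolvability estimate of \cite{hay}.

\emph{1) Codebook Generation:} Choose $\ell'>\ell$ with $R+\ell'<r$. Each frame is used $m$ times, so $n=mb|\mathcal K'|$. User $k\in\mathcal K'$ has $\lceil e^{mbR}\rceil$ bins, each containing $\lceil e^{mb\ell'}\rceil$ independent $\mathcal N(0,qI_{mb})$ codewords.

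\emph{2) Encoding:} User $k$ picks a uniform codeword from bin $W_k$ and uses it in place of $V$ in its own frames. All jamming vectors are drawn afresh in each frame. The channel from $V$ to $(Y^b,Z^b)$ is therefore memoryless.

\emph{3) Error Probability Analysis:} The receiver decodes each user from that user's frames. Since $R+\ell'<r$, the error probability averaged over the codebooks tends to zero.

\emph{4) Equivocation Calculation:} Fix $G\in\mathcal G$. Given the codebooks, the frames of different users are independent, so $\Lambda(G)$ is the sum of the individual leakages. Let $\imath=\ln(p(Z^b|V)/p(Z^b))$ be the information density of one frame of user $k$, and let $\imath_1,\dots,\imath_m$ be independent copies. The leakage of user $k$ is at most the mean divergence between the output distribution of a bin and the i.i.d.\ output distribution. Apply Jensen's inequality to the codewords that were not sent. The codebook average of this divergence is then at most
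\[
\E\ln\big(1+e^{\imath_1+\dots+\imath_m-mb\ell'}\big)\le\frac1s\big(e^{-sb\ell'}\E e^{s\imath}\big)^m,\qquad0<s\le1 .
\]
Both densities in $\imath$ are finite Gaussian mixtures, so $\E e^{s\imath}$ is finite near $s=0$. Since $\E\imath\le b\ell<b\ell'$, the bound tends to zero for small $s$.

By dominated convergence in $G$, the average of $\min\{\Lambda(G),1\}\mathbf 1_{\mathcal G}(G)$ over $G$ and the codebooks tends to zero. The average powers converge in probability to values below $P$. By Markov's inequality, some sequence of codebooks meets all the requirements together. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th3}}
The left inequality is the ordinary MAC bound. For the right one, put $v=KP/(5B^2)$. We may assume that $K$ is large and $v\ge1$, since otherwise the claim is trivial. Implied constants depend only on $a,B,\alpha$.

\emph{1) Encoding:} Put $b=K$, $s=\lceil4a/\alpha^2\rceil b$, $d=4s$ and $A^2=v/d$. Let $\Phi$ be a public $b\times d$ matrix, for now random and standard Gaussian. In the frame of user $k\in\mathcal K$, user $j$ sends
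\[
\big(A\Phi J_j+\mathbf 1\{j=k\}V\big)/h_j,
\]
where $V\sim\mathcal N(0,vI_b)$ and $J_j\in\{0,1\}^d$ has i.i.d.\ Bernoulli$(1/K)$ entries. Thus each column of $\Phi$ is used by one jammer on average.

\emph{2) Decoding:} The receiver observes $V+A\Phi\nu+N$, where $\nu=\sum_jJ_j$. Each entry of $\nu$ is a nonnegative integer of mean one, so its entropy is at most $2\ln2$. For every $\Phi$,
\begin{equation}\label{bob3}
I(V;Y^b)\ge I(V;Y^b|\nu)-H(\nu)\ge\tfrac b2\ln(1+v)-O(b).
\end{equation}

\emph{3) Equivocation Calculation:} The eavesdropper observes $\rho_kV+U$, where $U=A\Phi\xi+N'$ and $\xi=\sum_j\rho_jJ_j$. Since $V$ is Gaussian and $|\rho_k|\le B^2$, the leakage of every frame is at most
\[
\ell(\Phi)=\hd(B^2V+U)-\hd(U),
\]
where the entropies are computed for the given $\Phi$. As $\E\xi_i^2\le2B^4$, the first entropy has mean at most $\frac b2\ln v+O(b)$. We bound $\hd(U|\Phi)$ from below.

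The entries of $\nu$ are independent, and each equals one with probability at least $1/e$. By Hoeffding's inequality, at least $s=d/4$ of them equal one, except with probability at most $e^{-d/40}$. Condition on such a $\nu$, select $s$ of these positions, and condition also on the entries of $\xi$ in all other positions. The selected entries of $\xi$ are then i.i.d.\ and uniform on the list $\rho_1,\dots,\rho_K$. Let $\Delta\in\mathbb R^s$ be the difference of two independent copies of them. By Jensen's inequality, the conditional entropy of $U$ given $\Phi$ is at least
\begin{equation}\label{coll}
-\ln\E_\Phi\int p(z|\Phi)^2dz=-\ln\E\big(2\pi(2+A^2\|\Delta\|^2)\big)^{-b/2}.
\end{equation}
Here the integral is the density at zero of the difference of two conditionally independent copies of $U$. Given $\Delta$, and averaged over $\Phi$, that difference is $\mathcal N(0,(2+A^2\|\Delta\|^2)I_b)$.

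Let $\Delta_*$ be the $\lceil s/2\rceil$th smallest of the $|\Delta_i|$. Then $A^2\|\Delta\|^2\ge v\Delta_*^2/8$. Put $u_0=K^{-\alpha}$ and $u_1=(4B)^{-1/\alpha}$. By (\ref{spread}) and a union bound,
\[
\Pr\{\Delta_*\le u\}\le2^s(Bu^\alpha)^{s/2}=(u/u_1)^{\alpha s/2}\qquad(u\ge u_0).
\]
For large $K$ we have $u_0\le u_1^2$, and hence $\Pr\{\Delta_*\le u_0\}\le K^{-\alpha^2s/4}\le v^{-b/2}$. Since $\alpha s/2\ge2b$, we also have
\[
\E\big[(u_1/\Delta_*)^b\,\mathbf 1\{\Delta_*>u_0\}\big]\le1+\int_1^\infty t^{-2}dt=2 .
\]
It follows that
\[
\E(2+A^2\|\Delta\|^2)^{-b/2}\le v^{-b/2}+2(vu_1^2/8)^{-b/2},
\]
so (\ref{coll}) is at least $\frac b2\ln v-O(b)$. For the exceptional values of $\nu$, the conditional entropy is at least $\hd(N')\ge0$. Since $e^{-d/40}\ln v=O(1)$, we get $\hd(U|\Phi)\ge\frac b2\ln v-O(b)$. Therefore $\E\ell(\Phi)=O(b)$.

\emph{4) Rate Calculation:} The quantities $\ell(\Phi)$ and $\E[\|\Phi J_1\|^2\mid\Phi]$ are nonnegative, and the second has mean $bd/K$. By Markov's inequality, we can fix $\Phi$ so that each is at most three times its mean. The average power of each user is then at most $B^2(3v+v)/K<P$. Lemma \ref{lem1}, with a point mass at $G$, and (\ref{bob3}) give
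\[
C(G)\ge\tfrac12\ln(1+v)-O(1)\ge\tfrac12\ln\Big(1+P\sum_kh_k^2\Big)-O(1).
\]
This completes the proof. \hfill$\blacksquare$

\end{document}
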